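# Pricing without the arrival rate: The sharp revenue guarantee and the worth of arrival data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies dynamic pricing of $C$ units over a finite horizon under Poisson arrivals of constant, unknown rate. The seller has no prior and no bounds on the rate, knows the reservation-price distribution, which is arbitrary with finite mean, and may randomize prices. When the rate is known, the largest fraction of the deterministic revenue bound that can be guaranteed for all distributions is $\mathbb E\min(N,C)/C$, where $N$ is Poisson with mean $C$. We determine the corresponding guarantees for an unknown rate, with error $o(1/C)$. A seller who observes arrivals achieves the known-rate guarantee, and needs only the first arrival time in addition to sales. For a seller who observes only sales, the best guarantee is $\mathbb E\min(N,C-1)/C$. Thus, in the worst case and as $C\to\infty$, arrival data are worth one unit of inventory, and knowing the rate is worth no more. Under an increasing hazard rate, sales alone achieve the known-rate guarantee with the same error. One explicit pricing rule, based on the maximum-likelihood estimator, attains all these bounds; only its behavior before the first sale varies. We also show that the minimax fractional loss against the full-information optimum is of order $C^{-1/2}$.

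**Keywords:** Applied Probability; Revenue Management; Unknown Arrival Rate; Likelihood; Competitive Ratio; Hazard Rate.

## 1 Introduction

A seller with a fixed inventory and a deadline may know how customers respond to price, yet have little idea how many will come. If the arrival rate is known, one suitably chosen offer earns nearly the optimal revenue of a deterministic relaxation (Gallego and van Ryzin, 1994). With $C$ units, the exact worst-case fraction is $1-e^{-C}C^C/C!$, or about $1-1/\sqrt{2\pi C}$, and no dynamic policy has a better guarantee (see Yan, 2011, and Ma et al., 2021). This paper asks what remains of that guarantee when the rate is entirely unknown.

The usual approach gives the rate a prior (Aviv and Pazgal, 2005; Lin, 2006; Araman and Caldentey, 2009; Farias and Van Roy, 2010). In a discounted model, Farias and Van Roy (2010) prove a constant-factor guarantee for a gamma prior and exponential reservation prices. Chen and Farias (2013) prove a constant-factor guarantee for re-optimized prices when the market size follows a random process. Avramidis (2013) finds numerically that optimal prices are sensitive to the prior, and proposes maximum likelihood as a prior-free alternative. In a model where the price response is also unknown, he finds experimentally that counting arrivals in addition to sales improves revenue. His findings raise the two questions studied here: how much must be given up in order to do without a prior, and how much of it do arrival data recover?

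Another literature learns the price response. Besbes and Zeevi (2009) and Wang et al. (2014) assume regular, bounded demand functions and scale the market in proportion to the inventory; the latter obtain a fractional loss of order $C^{-1/2}$ up to logarithmic factors. Babaioff et al. (2015) assume that the number of customers is known, as do recent large-market analyses with a known distribution (Ekbatani, 2026; Kong and Murthy, 2026). We assume a known price response. In return, our bounds need no smoothness, hold uniformly over all arrival rates in $(0,\infty)$, and have sharp constants in the first two error terms.

Theorem 1 gives the best fraction of the deterministic bound that can be guaranteed over all rates and all finite-mean distributions, with randomized prices allowed:

| Seller's information | Best guarantee, up to $o(1/C)$ |
|---|---|
| The arrival rate | $1-1/\sqrt{2\pi C}$ |
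| Arrivals and sales | $1-1/\sqrt{2\pi C}$ |
| Sales only | $1-1/\sqrt{2\pi C}-1/(2C)$ |

The last row is the known-rate guarantee of a seller who throws away one unit. To our knowledge, even the leading constant was not previously established for an unknown rate. Because the guarantees hold at every rate, they also hold under every prior.

Our analysis uses the expected future sales of a hypothetical static policy as a potential function. This idea comes from Devanur et al. (2012) and Devanur et al. (2019), whose algorithms know the number of requests. We add two elements. The first is a pricing rule, maximizing $pq^{1-h}$ over a confidence window, that needs no estimate of the money value of inventory. Here $p$ is the price, $q$ the purchase probability, and $h$ a stock-out probability. The second is a proof that the rule can fall below the known-rate guarantee only when the revenue curve has a sharp corner at the deterministic solution. In that case the rule selects the corner, and estimation error becomes harmless.

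Section 2 states the problem and the main theorem, and proves the upper bounds on the guarantees. Section 3 develops and analyzes the pricing method. The two longest proofs are in the Appendix.

## 2 Pricing Problem

The seller has $C$ units, with no salvage value. We choose the time unit so that the horizon is $[0,C]$. Arrivals form a Poisson process of rate $\lambda>0$. Reservation prices are independent copies of a nonnegative variable $V$ with finite positive mean, and $\bar H(p)=\mathbb P(V\ge p)$ is known.

At each time the seller posts a lottery over prices in $[0,\infty]$, from which an arriving customer receives an independent draw. The price $\infty$ closes the sale. Policies are non-anticipating, may be randomized, and may depend on $\bar H$ and $C$.

Define the *revenue curve*
$$R(q)=\max\{\mathbb E[P\bar H(P)]:\ \mathbb E\bar H(P)\le q\},\qquad q\ge0,$$
where $P$ ranges over lotteries. Since $\bar H$ is left-continuous and $p\bar H(p)\to0$, the points $(\bar H(p),p\bar H(p))$ and the origin have a compact convex hull, so the maximum exists. The function $R$ is concave, nondecreasing, positive on $(0,\infty)$, and constant beyond its least maximizer $q^*\in(0,1]$.

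To *offer* $q\in[0,q^*]$ means to post a lottery with purchase probability $q$ and mean revenue $R(q)$ per arrival. Two prices suffice for this.

Let $J$ be the expected revenue of a policy, and $J^*$ the optimum when $\lambda$ is known. Expected sales are at most $C$, so Jensen's inequality gives the deterministic bound
$$J\le J^*\le J^D:=C\lambda R(1/\lambda).$$

### 2.1 Revenue Guarantees

The known-rate guarantee is $\gamma_K(C)=\inf_{\bar H}\inf_\lambda J^*/J^D$. The unknown-rate guarantees are
$$\gamma_X(C)=\inf_{\bar H}\ \sup_{\text{policies}}\ \inf_{\lambda>0}\ J/J^D,\qquad X\in\{A,S\}.$$
For $X=S$, policies observe only the times and prices of sales. For $X=A$, they also observe arrivals. Clearly $\gamma_S\le\gamma_A\le\gamma_K$.

Let $N(\cdot)$ be a unit-rate Poisson process, and put
$$\Phi(s,z)=\mathbb E\min(N(s),z).$$
We say that $\bar H$ has *increasing hazard* if it has a density whose hazard rate is nondecreasing.

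**Theorem 1**

(a) *For every $C\ge1$,*
$$C\gamma_A(C)\le C\gamma_K(C)=\Phi(C,C),\qquad C\gamma_S(C)\le\Phi(C,C-1).$$

(b) *As $C\to\infty$,*
$$C\gamma_A(C)=\Phi(C,C)-o(1),\qquad C\gamma_S(C)=\Phi(C,C-1)-o(1).$$

(c) *If the infimum over $\bar H$ is restricted to distributions with increasing hazard, then all three guarantees equal $\Phi(C,C)/C-o(1/C)$.*

The table in Section 1 follows from Stirling's formula and the identities
$$\Phi(C,C)=C-C\,\mathbb P(N(C)=C),\qquad \Phi(C,C)-\Phi(C,C-1)=\mathbb P(N(C)\ge C),$$
where the last probability tends to $1/2$. We prove (a) in Section 2.3, and (b) and (c) in Section 3.3.

### 2.2 A Revenue Identity

Consider a policy that offers $q_t$ at time $t$. Let $S_t$ be the sale count, and let $\zeta$ be the smaller of $C$ and the stock-out time. Put
$$x_t=\lambda q_t,\qquad x^*=\lambda q^*,\qquad y_t=\int_0^tx_s\,ds,\qquad \rho(x)=\frac{R(x/\lambda)}{R(1/\lambda)}.$$
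Thus $x_t$ is the sale rate. The function $\rho$ is concave, nondecreasing and constant beyond $x^*$, with $\rho(0)=0$ and $\rho(1)=1$.

We use the standard time-change construction $S_t=N(y_t)$. The $k$-th jump time of $N$ is denoted $G_k$; it has the gamma distribution with shape $k$. Define
$$h_t=\mathbb P(N(C-t)\ge z)\big|_{z=C-S_t},\qquad g_t=\rho(x_t)-(1-h_t+h_tx_t).\tag{1}$$
The seller can compute $h_t$. It is the probability that sales at unit rate would exhaust the remaining inventory.

**Lemma 1** *For any such policy,*
$$C\frac{J}{J^D}=\mathbb E\int_0^\zeta\rho(x_t)\,dt=\Phi(C,C)+\mathbb E\int_0^\zeta g_t\,dt.\tag{2}$$

*Proof.* The revenue rate is $\lambda R(q_t)=\rho(x_t)J^D/C$, which gives the first equality. For $z\ge1$,
$$\partial_s\Phi(s,z)=\mathbb P(N(s)<z),\qquad \Phi(s,z)-\Phi(s,z-1)=\mathbb P(N(s)\ge z).$$
Hence $\Phi(C-t,C-S_t)+\int_0^t(1-h_s+h_sx_s)\,ds$, stopped at $\zeta$, is a martingale. Its first term vanishes at $\zeta$. This gives the second equality. $\Box$

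### 2.3 Limits of Learning

*Proof of Theorem 1(a).* A seller who knows $\lambda$ can always offer $\min(1/\lambda,q^*)$. Then $x_t\le1$ and $\rho(x_t)=1$, so $g_t\ge0$, and (2) gives $C\gamma_K\ge\Phi(C,C)$. Conversely, take $\lambda=1$ and $V$ uniform on $[1,1+\epsilon]$. Then $J^D\ge C$ and $J^*\le(1+\epsilon)\Phi(C,C)$. Let $\epsilon\to0$.

For the sales-only bound, fix integers $n,L\ge2$. Let $V$ take values in $\{0,L,L^2,\dots,L^n\}$, with $\bar H(L^j)=L^{-2j}$. Let price band $1$ be $(0,L]$, and let band $j$ be $(L^{j-1},L^j]$ for $2\le j\le n$.

Under the rate $\lambda_j=L^{2j}$ we have $J^D\ge CL^j$. Prices below band $j$ earn at most $CL^{j-1}$ in total. Prices above it earn at rate at most $L^{j-1}$, hence also at most $CL^{j-1}$ in expectation.

The number $D$ of customers with $V\ge L^j$ is Poisson with mean $C$. The number of sales in band $j$ is at most
$$\min(D,C-1)+\mathbf 1\{\text{the first sale is in band }j\}.$$

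Until its first sale, a sales-only policy follows a schedule of lotteries whose law does not depend on $\lambda$. Let $t_j$ be the expected time integral, over $[0,C]$, of the probability that this schedule assigns to band $j$. Then $\sum_jt_j\le C$, so $t_j\le C/n$ for some $j$. Under $\lambda_j$, prices in band $j$ sell at unit rate, so the first sale is in that band with probability at most $t_j$. For this rate,
$$CJ/J^D\le\Phi(C,C-1)+C/n+2C/L.$$
Let $n,L\to\infty$. $\Box$

The lost unit matters most when inventory is small.

**Proposition 1** *We have $\gamma_S(1)=0$, and $\gamma_S(C)>1/4$ for every $C\ge2$.*

*Proof.* The first claim is contained in Theorem 1(a). For the second, offer $q^*$ until the first sale. If it occurs at time $t$, offer $\min(q^*t,q^*)$ thereafter, and note that $\lambda q^*t=G_1$. Throughout, $\rho(x_t)\ge\min(G_1,1)$. Also $\zeta\ge\min(C,(G_C-G_1)/G_1)$.

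The variable $(G_C-G_1)/C$ is at least half the average of $C-1$ unit exponentials that are independent of $G_1$. Concavity of $\min(1,\cdot)$ and (2) therefore give
$$\frac J{J^D}\ge\int_0^\infty\min(y,1)\,\frac{1-e^{-2y}}{2y}\,e^{-y}\,dy=0.26\ldots\qquad\Box$$

## 3 Learning and Exploitation of an Unknown Arrival Rate

### 3.1 Pricing Method

Let $M_t=\int_0^tq_s\,ds$. The maximum-likelihood estimator of $\lambda$ from sales is $S_t/M_t$ (Avramidis, 2013, Section 2.1). Its reciprocal estimates the purchase probability that gives unit sale rate.

Fix a parameter $\alpha\ge4$, and put
$$r_k=\alpha\sqrt{(1+\log k)/k}\ \le\alpha,\qquad k\ge1.$$
Let $Q(k,M,h)$ be the least maximizer of
$$\frac{R(q)}{q^h}\quad\text{over}\quad \min\!\Big(q^*,\frac Mk e^{-r_k}\Big)\le q\le\min\!\Big(q^*,\frac Mk e^{2r_k}\Big).\tag{3}$$
If $p$ is the mean price paid, the objective is $pq^{1-h}$. It is the revenue per arrival when $h=0$, and the price when $h=1$.

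**Method W($\alpha$).**

1. **Opening.** Until the first sale, use one of the following.
   - *Opening S (sales only).* Offer $q^*$.
   - *Opening A (arrivals observed).* Close the sale during $[0,e^{-\alpha}]$. Let $a$ be the smaller of $e^{-\alpha}$ and the first arrival time. Make the trial offer $q_0=Q(1,a,1/2)$ for $\alpha$ time units, and then offer $q^*$.
   - *Opening I (sales only, increasing hazard).* Let $q_0$ maximize $R(q)/\sqrt q$. Make the trial offer $q_0$ for $\alpha$ time units, and then offer $q^*$.
2. **Learning and Exploitation.** From the first sale until $\zeta$, offer $q_t=Q(S_t,M_t,h_t)$.

An arriving customer sees the offer determined by the state just before arrival. Between sales, $M_t$ solves $dM_t/dt=Q(S_t,M_t,h_t)$. Since $Q$ is bounded, nondecreasing and left-continuous in $M$, monotone iteration produces a least solution, and we use that one. In Opening A, the variable $a$ is independent of the process $N$ that generates the later sales.

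Opening I is well defined. Under increasing hazard, $p(s)=\bar H^{-1}(e^{-s})$ is concave and nondecreasing in $s$. It follows that $q\bar H^{-1}(q)$ is concave, and equals $R(q)$ for $q\le q^*$. Hence $R(q)=O(q\log(1/q))$ as $q\to0$, so $q_0$ exists. It also follows that
$$\log R(q)\text{ is a concave function of }\log q.\tag{4}$$

The choice of objective in (3) rests on the inequality
$$0\le1-h+hx-x^h\le\frac{h(1-h)(x-1)^2}{\min(x,1)},\qquad x>0,\ 0\le h\le1.\tag{5}$$
It holds because the geometric mean $x^h$ lies between the harmonic mean $x/(h+(1-h)x)$ and the arithmetic mean $1-h+hx$. By (1) and (5), if $\rho(x_t)\ge x_t^{h_t}$, then any negative value of $g_t$ is of second order in $x_t-1$.

### 3.2 The Cost of Estimation Error

In the analysis of the method, constants in $O(\cdot)$ may depend on $\alpha$, but not on $C$, $\bar H$ or $\lambda$. We write $g^+$ and $g^-$ for the positive and negative parts of $g$.

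When $S_t=k\ge1$, define the window
$$W_t=\Big[\frac{y_t}k e^{-r_k},\ \frac{y_t}k e^{2r_k}\Big].$$
Either $x_t\in W_t$, or $x_t=x^*$ lies below $W_t$. In both cases, because $\rho$ is constant beyond $x^*$,
$$\rho(x_t)/x_t^{h_t}\ge\rho(x)/x^{h_t}\quad\text{for all }x\in W_t.\tag{6}$$

We divide the times $t<\zeta$ into four classes. A time is *free* if $x_t=x^*\le1$; at such times
$$g_t=h_t(1-x_t)\ge0.\tag{7}$$
A time that is not free is:

- *initial* if $S_t=0$;
- *covered* if $S_t\ge1$ and $1\in W_t$;
- *missed* if $S_t\ge1$ and $1\notin W_t$.

At a covered time, $x_t\in W_t$. At a missed time, $x_t\in W_t$ or $x_t>1$. At all times, $g_t^-$ and $|x_t-1|$ are at most $\max(x_t,1)$.

**Lemma 2** *Under Method W($\alpha$) with any opening, and for $C,n\ge2$:*

(a) $\mathbb E\int_{\rm missed}\max(x_t,1)\,dt\le7e^{-\alpha/2}$.

(b) $\mathbb E\int_{\rm initial}\max(x_t,1)\,dt\le\alpha+2$.

(c) *The variable $\int_{\rm covered}g_t^-\,dt$ has $L^2$ norm $O(\log^2C)$, and*
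$$\mathbb E\int_{\rm covered}|x_t-1|\,\mathbf 1\{S_t\le n\}\,dt=O(\sqrt{n\log n}).$$

*Proof.* Proof of (a). When $S_t=k$, the window contains $1$ exactly when $y_t\in I_k:=[ke^{-2r_k},ke^{r_k}]$. At a missed time,
$$\max(x_t,1)\,dt=\max(1,1/x_t)\,dy_t\le(1+ke^{r_k}/y_t)\,dy_t.$$
The function $y\mapsto\mathbb P(N(y)=k)$ is the density of $G_{k+1}$, and its product with $k/y$ is the density of $G_k$. So the expectation is at most
$$\sum_{k\ge1}\big[\mathbb P(G_{k+1}\notin I_k)+e^{r_k}\mathbb P(G_k\notin I_k)\big].\tag{8}$$

Chernoff's bound, together with $e^s-1-s\ge s^2/2$ and $e^{-s}-1+s\ge s^2/(2+s)$, gives for $s>0$
$$\mathbb P(G_k<ke^{-s})\le e^{-ks^2/(2+s)},\quad \mathbb P(G_k>ke^s)\le e^{-ks^2/2},\quad \mathbb P(G_{k+1}>ke^s)\le e^{s-ks^2/2}.\tag{9}$$
The first bound also applies to $G_{k+1}$. Each of the four tail terms at index $k$ in (8) is thus at most
$$\exp\Big(\alpha-\alpha^2(1+\log k)\min\Big\{\frac12,\frac2{1+\alpha}\Big\}\Big)\le(ek)^{-\alpha/2}.$$
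Their sum is at most $4e^{-\alpha/2}\sum_kk^{-2}<7e^{-\alpha/2}$.

Proof of (b). The closed and trial periods last at most $\alpha+1$ in total. At other initial times, $x_t=x^*>1$. The integral of $x_t$ before the first sale is at most $G_1$, whose mean is one.

Proof of (c). At a covered time with $S_t=k$, we have $e^{-3r_k}\le x_t\le e^{3r_k}$, and (6) gives $\rho(x_t)\ge x_t^{h_t}$. Hence $|x_t-1|\,dt=O(r_k)\,dy_t$, and by (5), $g_t^-\,dt=O(r_k^2)\,dy_t$. While $S_t=k$, the variable $y_t$ increases by at most the unit exponential $G_{k+1}-G_k$. Sum over $k$, using $\sum_{k<C}r_k^2=O(\log^2C)$ and $\sum_{k\le n}r_k=O(\sqrt{n\log n})$. $\Box$

Lemma 2 and (7) imply
$$\mathbb E\int_0^\zeta g_t^-\,dt=O(\log^2C).\tag{10}$$
By (2), sales alone therefore guarantee the fraction $1-1/\sqrt{2\pi C}-O(C^{-1}\log^2C)$. It remains to identify the last term exactly.

### 3.3 Performance of the Method

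Put $w=C^{-0.49}$ and $d=C^{-0.6}$. The next lemma describes the instances in which the method does not exceed the known-rate guarantee. Its proof is in the Appendix.

**Lemma 3** *Fix $\alpha\ge4$ and an opening. Consider a sequence of instances $(C,\bar H,\lambda)$, with $C\to\infty$, in each of which $\mathbb E\int_0^\zeta g_t\,dt\le0$. Along this sequence:*

(a) *$x^*\ge1-w$ for large $C$.*

(b) *For large $C$, if $x\in[e^{-3\alpha},e^{3\alpha}]$, $h\in[1/3,2/3]$ and $\rho(x)\ge x^h$, then $|x-1|\le d$.*

(c) $\mathbb E\int_{\rm covered}g_t^-\,dt\to0$.

**Proposition 2** *Fix $\alpha\ge4$. As $C\to\infty$, uniformly in $\lambda$ and $\bar H$, Method W($\alpha$) satisfies*
$$C\frac J{J^D}\ge\begin{cases}\Phi(C,C-1)-8e^{-\alpha/2}-o(1)&\text{with Opening S},\\[2pt] \Phi(C,C)-8e^{-\alpha/2}-o(1)&\text{with Opening A or I},\end{cases}$$
*where, for Opening I, $\bar H$ must have increasing hazard.*

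*Proof.* By (2), a sequence of instances that violates the claim eventually satisfies the hypothesis of Lemma 3. So it suffices to treat such sequences. By (7) and Lemmas 2(a) and 3(c), the expected integral of $g_t^-$ after the first sale is at most $7e^{-\alpha/2}+o(1)$. We now bound the expected integral before the first sale. Note that $g_t\ge-h_tx_t$ whenever $q^*$ is offered, since $\rho(x^*)\ge1$.

*Opening S.* Before the first sale, $h_t\le h_0$, and $x_t$ integrates to at most $G_1$. The contribution is therefore at most $h_0=\Phi(C,C)-\Phi(C,C-1)$.

*Opening A.* The closed period contributes at most $e^{-\alpha}$. Condition on $a$, and write $\xi=\lambda q_0$. The rest of the opening contributes at most $\alpha+1$ in any case.

Suppose that $|\xi-1|\le w$. During the trial, $g_t\ge-w$, because $\rho(x)\ge\min(x,1)$. After the trial, $x_t$ integrates to at most $(G_1-\alpha\xi)^+$, whose mean is $e^{-\alpha\xi}$. In this case the rest of the opening contributes at most $e^{-\alpha}+o(1)$.

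The trial window $[\lambda ae^{-\alpha},\lambda ae^{2\alpha}]$ contains $1$ when $e^{-2\alpha}\le\lambda a\le e^\alpha$. The variable $\lambda a$ is the minimum of $\lambda e^{-\alpha}$ and a unit exponential, and $\lambda\ge x^*\ge1/2$ by Lemma 3(a). So the window contains $1$ with probability at least $1-2e^{-2\alpha}$. When it does, either $\xi=x^*\le1$, or $\xi$ is in the window and $\rho(\xi)\ge\sqrt\xi$. Parts (a) and (b) of Lemma 3 give $|\xi-1|\le w$ in these two cases, respectively.

The total contribution is at most $2e^{-\alpha}+2(\alpha+1)e^{-2\alpha}+o(1)\le e^{-\alpha/2}+o(1)$.

*Opening I.* By (4), the function $f(s)=\log\rho(e^s)-s/2$ is concave. We have $f(0)=0$, and $f(\pm1)<0$ by Lemma 3(b). Its maximizer $\log(\lambda q_0)$ therefore lies in $(-1,1)$, and Lemma 3(b) gives $|\lambda q_0-1|\le d$. As for Opening A, the contribution is at most $e^{-\alpha}+o(1)$. $\Box$

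*Proof of Theorem 1(b) and (c).* Let $C\to\infty$ and then $\alpha\to\infty$ in Proposition 2. For (b), the matching upper bounds are those of part (a). For (c), note that the uniform distributions used in part (a) have increasing hazard. $\Box$

### 3.4 Loss Against the Full-Information Optimum

Avramidis (2013) measures performance by the loss $1-J/J^*$. Since $J^*\le J^D$, Theorem 1 bounds this loss too. The order of the bound cannot be improved, even with arrival data.

**Proposition 3** *There is a constant $c>0$ such that, for large $C$, and whether or not arrivals are observed,*
$$\frac c{\sqrt C}\le\sup_{\bar H}\ \inf_{\text{policies}}\ \sup_{\lambda>0}\Big(1-\frac J{J^*}\Big)\le\frac{1+o(1)}{\sqrt{2\pi C}}.$$

The lower bound is proved in the Appendix.

## 4 Conclusion

When the price response is known, the classical worst-case revenue guarantee requires neither the arrival rate nor a prior for it. Sales and a single arrival time achieve it up to $o(1/C)$. With sales alone, the seller may have to spend the first unit on finding the order of magnitude of the market. Asymptotically, this is the only further cost, and it disappears under increasing hazard.

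These conclusions concern the worst case over distributions, measured against the deterministic bound. For a particular distribution, arrival data may be worth more or less than one unit. The windows of Method W were chosen to simplify the proofs, and we have not tested them numerically. The exact guarantees for each fixed $C\ge2$, and the sharp constant in Proposition 3, remain open.

## Appendix

**Proof of Lemma 3.** Throughout, $C$ is large. The hypothesis and (10) give
$$\mathbb E\int_0^\zeta g_t^+\,dt=O(\log^2C).\tag{11}$$
Put
$$\tau=C^{0.99},\qquad m=C^{0.8},\qquad \theta=C^{-0.2},\qquad \eta=C^{-0.03}.$$
Let $\Psi$ be the standard normal distribution function. The Berry–Esseen bound for the Poisson distribution gives
$$h_t=\Psi\Big(\frac{S_t-t}{\sqrt{C-t}}\Big)+O\big((C-t)^{-1/2}\big).\tag{12}$$

*Step 1: sales stay on schedule until $\tau$.* Let $\sigma$ be the smaller of $\tau$ and the first time that $|S_t-t|>\sqrt C/10$. For $t\le\sigma$ we have $S_t\le2\tau$ and, by (12), $h_t\in[1/3,2/3]$. At free times before $\sigma$, (7) gives $|x_t-1|\le3g_t^+$. Applying (11) to these times and Lemma 2 to the others,
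$$\mathbb E\int_0^\sigma|x_t-1|\,dt=O(\sqrt\tau\log C).\tag{13}$$

The martingale $S_t-y_t$ satisfies $\mathbb E(S_\sigma-y_\sigma)^2=\mathbb ES_\sigma\le2\tau$. Hence $\mathbb E|S_\sigma-\sigma|=O(\sqrt\tau\log C)$, and Markov's inequality gives $\mathbb P(\sigma<\tau)=O(C^{-0.005}\log C)$. Since $x_t\le x^*$, (13) also gives
$$(1-x^*)^+\,\tau\,\mathbb P(\sigma=\tau)=O(\sqrt\tau\log C).$$
This proves (a).

Let $\Omega$ be the event that $\sigma=\tau$ and that
$$ke^{-r_k}\le G_k\le G_{k+1}\le ke^{r_k/2}\quad\text{for all }k\ge\tau/2.$$
By (9) and $\alpha\ge4$, the condition at index $k$ fails with probability $O(k^{-2})$. Thus
$$\mathbb P(\Omega^c)=O(C^{-0.005}\log C).\tag{14}$$

Call $t$ *late* if $\Omega$ occurs and $\tau\le t<\zeta$. At a late time, $k=S_t$ lies in $[\tau/2,C]$, so $C^{-1/2}\le r_k=o(w)$. By the definition of $\Omega$ and part (a),
$$[1-d,1+d]\subset W_t,\qquad |x_t-1|\le w.$$
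Then (5) and (6) give, at late times,
$$g_t^-\le2h_t(1-h_t)(x_t-1)^2\le w^2.\tag{15}$$

*Step 2: the offer at late times.* Define the chord slopes
$$e_+=\frac{\rho(1+d)-1}d,\qquad e_-=\frac{1-\rho(1-d)}d.$$
By concavity, $0\le e_+\le e_-\le1$, and
$$\rho(x)\le1+e_+(x-1)\ \text{ for }x\ge1+d,\qquad \rho(x)\le1-e_-(1-x)\ \text{ for }x\le1-d.\tag{16}$$

Let $t$ be late, and write $h=h_t$. Suppose first that $h\le e_+-\theta$, and take $x'=1+d$. By (5), $\rho(x')-(x')^h\ge d(e_+-h)\ge d\theta$. By (6),
$$\rho(x_t)-x_t^h\ge(x_t/x')^h\big(\rho(x')-(x')^h\big)\ge d\theta/2.$$
Using (5) again, $g_t\ge d\theta/2-w^2\ge C^{-0.8}/4$. The same holds if $h\ge e_-+\theta$, on taking $x'=1-d$. Write $|\cdot|$ also for Lebesgue measure. From (11),
$$\mathbb E\,\big|\{t\text{ late}:\ h_t\le e_+-\theta\ \text{ or }\ h_t\ge e_-+\theta\}\big|=O(C^{0.8}\log^2C).\tag{17}$$

Suppose next that $e_++\theta\le h\le e_--\theta$. If $|x_t-1|>d$, then (16) gives $g_t\le-d\theta<-w^2$, contrary to (15). So $|x_t-1|\le d$ in this case.

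*Step 3: $h_t$ is seldom near $e_+$ or $e_-$.* Fix $e\in\{e_+,e_-\}$ and $t\in[\tau+m,C-m]$. Consider the event
$$F=\{t\text{ is late},\ h_t\in[\eta,1-\eta],\ |h_t-e|\le\theta\}.$$
Where $\Psi\in[\eta/2,1-\eta/2]$, its derivative is at least a constant times $\eta$. By (12), the event $F$ therefore confines $S_t$ to a deterministic interval of length $O(\theta\sqrt C/\eta)=O(C^{0.33})$.

By the strong Markov property, $N'(u)=N(y_{t-m}+u)-N(y_{t-m})$ is a unit-rate Poisson process independent of $S_{t-m}$. On $F$, all times in $[t-m,t]$ are late, so
$$N'(m-wm)\le S_t-S_{t-m}\le N'(m+wm).$$
By Chebyshev's inequality, the two bounds differ by more than $4wm=4C^{0.31}$ with probability $O(C^{-0.31})$. Otherwise, $F$ confines $N'(m-wm)$ to an interval of length $O(C^{0.33})$ determined by $S_{t-m}$. Every atom of $N'(m-wm)$ has mass $O(m^{-1/2})=O(C^{-0.4})$. Hence $\mathbb P(F)=O(C^{-0.07})$.

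Integrate over $t$, add the excluded times of total length $2m$, and use Step 2. This gives
$$\mathbb E\,\big|\{t\text{ late}:\ h_t\in[\eta,1-\eta],\ |x_t-1|>d\}\big|=O(C^{0.93}).\tag{18}$$
By (15) and (18),
$$\mathbb E\int_{\rm late}g_t^-\,dt=O\big(d^2C+\eta w^2C+w^2C^{0.93}\big)=O(C^{-0.01}).\tag{19}$$

*Step 4: the revenue curve has a corner.* We claim that $e_+\to0$ and $e_-\to1$. Suppose that $e_+\ge2\epsilon$ along a subsequence, where $0<\epsilon<1/10$.

Let $\nu$ be the smaller of $C/2$ and the first exit time of $h_t$ from $[\epsilon/2,1-\epsilon/2]$. We have $\nu\le\zeta$, since $h_t=1$ at stock-out. By (13) and (18),
$$\mathbb E\Big[\mathbf 1_\Omega\int_0^\nu|x_t-1|\,dt\Big]=O\big(\sqrt\tau\log C+dC+wC^{0.93}\big)=o(\sqrt C).$$
Thus $\sup_{t\le\nu}|y_t-t|/\sqrt C\to0$ in probability. By the functional central limit theorem for $N$, the same is true of $\sup_{t\le\nu}|S_t-N(t)|/\sqrt C$. Then (12) gives
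$$\sup_{t\le\nu}|h_t-\beta_t|\to0\ \text{ in probability},\qquad \beta_t:=\Psi\Big(\frac{N(t)-t}{\sqrt{C-t}}\Big).\tag{20}$$

Brownian motion gives positive probability to every nonempty open set of continuous paths starting at zero. Hence the following event has probability bounded away from zero:
$$0.6\epsilon<\beta_t<0.6\ \text{ on }[0,C/2],\qquad \beta_t<0.9\epsilon\ \text{ on }[C/4,C/2].$$
By (14) and (20), this remains true of its intersection with $\Omega$ and with the event that the supremum in (20) is below $\epsilon/20$.

On that intersection, $h_\nu$ is interior to $[\epsilon/2,1-\epsilon/2]$, so $\nu=C/2$ by right-continuity. Every $t\in[C/4,C/2)$ is then late and has $h_t\le\epsilon\le e_+-\theta$. This contradicts (17). The proof that $e_-\to1$ is the same, with $1-h_t$, $1-\beta_t$ and $1-e_-$ in place of $h_t$, $\beta_t$ and $e_+$.

*Step 5: conclusion.* There is a $\kappa\in(0,1)$, depending only on $\alpha$, such that for all $h\in[1/3,2/3]$,
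$$x^h\ge1+\kappa(x-1)\ \text{ on }[1,e^{3\alpha}],\qquad x^h\ge1-(1-\kappa)(1-x)\ \text{ on }[e^{-3\alpha},1].$$
To see this, bound $x^{1/3}$ and $x^{2/3}$ below by their chords on the respective intervals. By Step 4, eventually $e_+<\kappa$ and $e_->1-\kappa$. Then (16) proves (b).

On $\Omega$, part (b) applies to $(x_t,h_t)$ at every covered time before $\tau$. By (5), these times contribute $O(d^2\tau)=o(1)$ to the integral of $g_t^-$. Late times contribute $o(1)$ in expectation, by (19). Finally, Lemma 2(c), (14) and the Cauchy–Schwarz inequality give
$$\mathbb E\Big[\mathbf 1_{\Omega^c}\int_{\rm covered}g_t^-\,dt\Big]=O(\log^2C)\,\mathbb P(\Omega^c)^{1/2}=o(1).$$
This proves (c). $\Box$

**Proof of Proposition 3.** Only the lower bound remains. Fix $B\ge1$, let $C$ be large, and put $v=B/\sqrt C$. Let
$$(q_1,q_2,q_3,q_4)=(1/4,\ 1/2-v,\ 1/2+v,\ 1).$$
Let $R$ be piecewise linear, with $R(0)=0$ and slopes $4,3,2,1$ on the four intervals ending at these points. It is the revenue curve of the distribution with atoms at $p_i=R(q_i)/q_i$ and $\bar H(p_i)=q_i$. Define two rates by $1/\lambda_\pm=1/2\pm2v$, and let $\ell_\pm$ be the tangent line of $R$ at $1/\lambda_\pm$.

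For any policy, let $q_t$ be the purchase probability at time $t$, taken as zero after stock-out. Since expected sales are at most $C$, under $\lambda_\pm$ we have
$$J^D-J\ge\lambda_\pm\,\mathbb E\int_0^C(\ell_\pm-R)(q_t)\,dt.$$
Here $\ell_--R\ge v$ on $[1/2,1]$, and $\ell_+-R\ge v$ on $[0,1/2]$.

The Kullback–Leibler divergence between the two arrival processes on $[0,t]$ is $O(v^2t)$, and all other randomness has the same law under both rates. By Pinsker's inequality, there is an absolute constant $c_1\in(0,1)$ such that
$$\mathbb P_{\lambda_-}(q_t\ge1/2)+\mathbb P_{\lambda_+}(q_t<1/2)\ge1/2\quad\text{for }t\le c_1/v^2.$$
As $\lambda_\pm\ge1$, at least one of the two rates gives
$$J^D-J\ge c_1\sqrt C/(4B).\tag{21}$$

Now suppose that the rate $\lambda$ is known, and put $s=C^{2/3}$. Until time $C-s$, offer $q_2$ if $\lambda=\lambda_-$, and $q_3$ if $\lambda=\lambda_+$. The sale rate $x$ satisfies $v\le x-1\le3v$ in the first case, and $v\le1-x\le3v$ in the second. Let $\Delta$ be the demand in this period minus its mean, so $\mathbb E\Delta=0$ and $\mathbb E\Delta^4=O(C^2)$.

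By this moment bound, the event $|\Delta|>s/10$ affects the expectations below by $O(C^{1/3})$. Outside it, the remaining inventory is
$$Z=xs+(1-x)C-\Delta\in[0.8s,1.2s].$$
Offer $q=Z/(\lambda s)$ for the remaining time. This earns $\lambda sR(q)-O(\sqrt s)$ in conditional expectation. With $\ell$ the relevant tangent line, the slopes of $R$ give
$$\lambda s\,(\ell-R)(q)\le2(|\Delta|-vC)^+.$$

By linearity of $\ell$, the revenue of the first period plus $\lambda s\ell(q)$ equals $J^D$ plus a bounded, deterministic multiple of $\Delta$. Hence, for an absolute constant $c_2$ and under both rates,
$$J^D-J^*\le2\,\mathbb E(|\Delta|-B\sqrt C)^++O(C^{1/3})\le c_2\sqrt C/B^3+O(C^{1/3}).\tag{22}$$
Choose $B$ so that $c_2/B^3\le c_1/(8B)$. Subtracting (22) from (21), and using $J^*\le4C$, completes the proof. $\Box$
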